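\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\w}{\mathbf{w}}

\title{Concentration of random graphlet embeddings by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph can be embedded by averaging random features of sampled subgraphs.
Ghanem, Keriven and Tremblay proved that the squared distance between two such
embeddings concentrates around a squared Maximum Mean Discrepancy. Their proof
treats features and samples in two stages, and imports a concentration
inequality for random vectors that rests on a martingale argument. We give a
one-stage proof that needs only Hoeffding's lemma for a bounded real variable.
Once its diagonal terms are dropped, the squared distance is an average of
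empirical means of independent scalars, and Hoeffding's classical convexity
argument applies. The resulting bound is smaller than the original one for all
values of the parameters.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A common way to compare two graphs is to compare the distributions of their
small subgraphs, or \emph{graphlets}. In the \emph{Graphlet Sampling and
Averaging} method (GSA-$\varphi$) of Ghanem, Keriven and Tremblay~\cite{GKT},
one draws $s$ graphlets from each graph, maps each of them to $m$ random
features~\cite{RR07}, and averages. The main theorem of~\cite{GKT} states that
the squared distance between the two resulting vectors is, with high
probability, within $O(m^{-1/2}+s^{-1/2})$ of the squared Maximum Mean
Discrepancy (MMD)~\cite{Gretton} between the graphlet distributions.

Bounds of this kind are usually obtained one source of randomness at a time.
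The proof in~\cite{GKT} first controls the features by Hoeffding's inequality.
It then freezes them and controls each embedding by a dimension-free inequality
for random vectors~\cite[Lemma~4]{RR08}, which comes from McDiarmid's
inequality~\cite{McD} and hence from martingales. Sutherland and
Schneider~\cite[Sec.~3.3]{SS} proceed in the other order: they apply McDiarmid's
inequality to the features for fixed samples, and quote~\cite{Gretton} for the
sampling error. A related line of work uses $U$-statistics.
Hoeffding~\cite[Sec.~5]{Hoeffding} bounded the tails of one- and two-sample
$U$-statistics by writing them as averages of means of independent variables
(see~\cite{Pitcan} for a survey), and Gretton et al.~\cite[Thm.~10]{Gretton}
applied his bound to the MMD with an exact kernel. Random feature estimators
with the diagonal removed appear in~\cite{ZM}, and their variance is studied
in~\cite{CK,Nakano}.

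We ask here whether the theorem of~\cite{GKT}, constants included, needs either
the two stages or the vector inequality. It needs neither. The averaging device
that we use is Hoeffding's, and we reprove it in passing. Our contribution is to
run it on the features and the graphlets \emph{together}, in blocks made of one
feature and four pairs of graphlets.

\section{Background}
\label{sec:background}

We recall the setting of~\cite{GKT}, the bound to be proved, and the one
classical lemma that we use.

\subsection{Graphlet embeddings}

Let $\G,\G'$ be two graphs. A sampler $S_k$ associates with them two probability
distributions $S_k(\G),S_k(\G')$ on the graphs with $k$ nodes. Let $\xi_\w$ be
real or complex functions of a graphlet, measurably indexed by a parameter $\w$
with distribution $p$. GSA-$\varphi$ makes the independent draws
\[
\w_1,\dots,\w_m\sim p,\qquad F_1,\dots,F_s\sim S_k(\G),\qquad
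F'_1,\dots,F'_s\sim S_k(\G'),
\]
and computes
\begin{equation}\label{eq:embedding}
\varphi(F)=m^{-1/2}\big(\xi_{\w_j}(F)\big)_{j=1}^m,\qquad
\hat{\mathbf f}_{\G}=\frac1s\sum_{i=1}^s\varphi(F_i),\qquad
\hat{\mathbf f}_{\G'}=\frac1s\sum_{i=1}^s\varphi(F'_i).
\end{equation}
The two quantities to be compared are
$Z=\|\hat{\mathbf f}_{\G}-\hat{\mathbf f}_{\G'}\|_2^2$ and
\begin{equation}\label{eq:MMD}
M=\mathrm{MMD}^2\big(S_k(\G),S_k(\G')\big)=\E_{\w\sim p}|\mu(\w)|^2,\qquad
\mu(\w)=\E_{F\sim S_k(\G)}\xi_\w(F)-\E_{F'\sim S_k(\G')}\xi_\w(F').
\end{equation}
Theorem~1 of~\cite{GKT} asserts that, if $|\xi_\w(F)|\le1$ for all $\w,F$, then
with probability at least $1-\delta$,
\begin{equation}\label{eq:original}
|Z-M|\le 4m^{-1/2}\sqrt{\log(6/\delta)}
+8s^{-1/2}\Big(1+\sqrt{2\log(3/\delta)}\Big).
\end{equation}
The assertion is empty for $\delta\ge1$, so we take $0<\delta<1$ throughout.

\subsection{Hoeffding's lemma}

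If a real random variable $Y$ takes its values in an interval of length $L$,
then~\cite{Hoeffding}
\begin{equation}\label{eq:lemma}
\E\,e^{\lambda(Y-\E Y)}\le e^{\lambda^2L^2/8}\qquad
\text{for all }\lambda\in\mathbb R.
\end{equation}
We recall the standard argument. The logarithm of the left-hand side vanishes at
$\lambda=0$, as does its derivative. Its second derivative is the variance of
$Y$ under the law reweighted by $e^{\lambda Y}$, and is therefore at most
$L^2/4$.

\section{Concentration by averaging}
\label{sec:main}

\subsection{Proposed method}

When expanded, $Z$ is a mean of products, each involving one feature and two
sample indices. If the two indices differ, the product has expectation exactly
$M$. The only obstacle is that different products share features and graphlets.
It disappears if each feature is given its own private sample indices, since one
is then left with a mean of independent bounded scalars. Averaging over all ways
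of handing out the indices restores all the off-diagonal products, and by
convexity this averaging preserves a bound on exponential moments.

\subsection{The concentration bound}

\begin{theorem}\label{thm:main}
In the setting of \eqref{eq:embedding} and \eqref{eq:MMD}, suppose that
$|\xi_\w(F)|\le1$ for all $\w,F$. For all $m,s\ge1$ and $0<\delta<1$, with
probability at least $1-\delta$,
\begin{equation}\label{eq:new}
|Z-M|\le\max\Big\{4m^{-1/2}\sqrt{\log(2/\delta)},\;
8s^{-1/2}\sqrt{2\log(2/\delta)}\Big\}+8s^{-1}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:proof}.
\end{proof}

Each of the three terms in \eqref{eq:new} is at most its counterpart in
\eqref{eq:original}, and a maximum replaces a sum. Theorem~\ref{thm:main}
therefore contains the theorem of~\cite{GKT}. For the values $m=5000$ and
$s=2000$ used there, and $\delta=0.05$, the bound drops from about $0.81$ to
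about $0.49$.

\subsection{Comparison with the two-stage proof}

\noindent\textbf{Ingredients.} Table~\ref{tab:compare} lists what each proof
uses. One could also merge the two stages by applying McDiarmid's inequality to
all the variables at once and computing the bias, but this keeps the martingale
argument. Here independence is used only to factor expectations of products.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Proof in~\cite{GKT} & Appendix~\ref{app:proof}\\ \hline\hline
Hoeffding's lemma & yes & yes\\
Martingales (through McDiarmid's inequality) & yes & no\\
Concentration of random vectors & twice & no\\
Deviation bounds to be proved and combined & three & one\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\noindent\textbf{Block size.} With $b$ indices per feature, the independent
scalars lie in $[-4/(b-1),4]$, and the constant in front of $m^{-1/2}$ is
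$2\sqrt2\,b/(b-1)$. The choice $b=2$ already gives the right rate. We take $b=4$
because it is the smallest choice that brings the constant below the value $4$
of \eqref{eq:original}.

\medskip
\noindent\textbf{Sampling model.} The proof applies verbatim when $F_i$ and
$F'_i$ are coupled, for instance by a common random seed, provided that the
pairs $(F_i,F'_i)$ are independent of each other and of the features. The
argument of~\cite{GKT} would tolerate even an arbitrary dependence between the
two lists of graphlets. This does not occur in GSA-$\varphi$, but
Appendix~\ref{app:dependent} records that \eqref{eq:lemma} and convexity cover
it too. That appendix plays no part in the proof of Theorem~\ref{thm:main}.

\section{Conclusion}
\label{sec:conclusion}

The concentration of GSA-$\varphi$ around the MMD follows from a single scalar
exponential moment, once features and graphlets are grouped into independent
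blocks. As in~\cite{GKT}, the features are assumed bounded. This excludes the
optical maps, which are squared moduli of Gaussian variables. The averaging
identity itself does not use boundedness, so a natural next step is to combine
it with moment estimates suited to those maps.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\begin{proof}
Since $Z,M\in[0,4]$ and the bound in \eqref{eq:new} exceeds $4$ when $s\le3$, we
may assume $s\ge4$.

\medskip
\noindent\textbf{Step 1: dropping the diagonal.}
Put $d_{ji}=\xi_{\w_j}(F_i)-\xi_{\w_j}(F'_i)$, so that $|d_{ji}|\le2$ and $Z$ is
the mean of the products $d_{ji}^*d_{jl}$ over all $ms^2$ triples $(j,i,l)$. Let
$U$ be their mean over the triples with $i\ne l$. The products have modulus at
most $4$ and a fraction $1/s$ of them has been dropped, so $|Z-U|\le8/s$. Each
remaining product has expectation $M$, because given $\w_j$ the variables
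$d_{ji}$ and $d_{jl}$ are independent with mean $\mu(\w_j)$.

\medskip
\noindent\textbf{Step 2: averaging over assignments.}
Let $n=\min(m,\lfloor s/4\rfloor)\ge\min(m,s/8)$. An \emph{assignment} $\pi$
selects $n$ distinct feature indices $j$ and gives them pairwise disjoint
four-element sets $B_j\subset\{1,\dots,s\}$. Let $T_\pi$ be the mean of the $n$
variables
\[
\frac1{12}\sum_{\substack{i,l\in B_j\\ i\ne l}}d_{ji}^*d_{jl}
=\frac1{12}\bigg(\Big|\sum_{i\in B_j}d_{ji}\Big|^2-\sum_{i\in B_j}|d_{ji}|^2\bigg)
\in\Big[-\frac43,\,4\Big]
\]
(the first expression gives the upper bound, the second the lower bound). They
have expectation $M$, and they are independent because they involve disjoint
sets of draws. In the uniform average of $T_\pi$ over all assignments, all
triples with $i\neq l$ have the same weight by symmetry, and the weights sum to
one. This average is thus $U$. Convexity of the exponential, then independence
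and \eqref{eq:lemma} with $L=16/3$, give for every $\lambda\in\mathbb R$
\[
\E\,e^{\lambda(U-M)}\le\max_\pi\,\E\,e^{\lambda(T_\pi-M)}
\le e^{\lambda^2(16/3)^2/(8n)}\le e^{4\lambda^2/n}.
\]
Markov's inequality with $\lambda=\pm nt/8$ yields
$\PP(|U-M|>t)\le2e^{-nt^2/16}$ for $t>0$. Taking $t=4\sqrt{\log(2/\delta)/n}$
and adding the $8/s$ of Step~1 proves \eqref{eq:new}.
\end{proof}

\section{A complement on dependent lists}
\label{app:dependent}

We show that \eqref{eq:original} still follows from \eqref{eq:lemma} when each
of the lists $(F_i)$ and $(F'_i)$ is i.i.d.\ and independent of the features,
but their joint law is arbitrary.

Consider a sum $R=r^{-1/2}\sum_{i=1}^r(X_i-\E X_i)$, where the $X_i$ are
independent and lie in the unit disc of $\mathbb C\simeq\mathbb R^2$. Let $g$ be
an independent standard Gaussian vector in $\mathbb R^2$ and let $0\le\theta<1$.
The classical Gaussian linearization (see, e.g., \cite[Ch.~2]{Wainwright}),
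followed by \eqref{eq:lemma} for fixed $g$, gives
\[
\E\,e^{\theta|R|^2/2}=\E\,e^{\sqrt\theta\langle g,R\rangle}
\le\E\,e^{\theta|g|^2/2}=(1-\theta)^{-1}.
\]
This applies to the sum $R_0$ built from the $m$ variables $|\mu(\w_j)|^2/2-1$.
Conditionally on $\w_j$, it also applies to the sums $R_j$ and $R'_j$ built from
$(\xi_{\w_j}(F_i))_i$ and $(\xi_{\w_j}(F'_i))_i$. As $z\mapsto|z|^2$ is
$4$-Lipschitz on $\{|z|\le2\}$,
\[
|Z-M|\le\frac2{\sqrt m}|R_0|+\frac4{m\sqrt s}\sum_{j=1}^m\big(|R_j|+|R'_j|\big).
\]
The coefficients sum to $\sigma=2m^{-1/2}+8s^{-1/2}$, and
$x\mapsto e^{\theta x^2/2}$ is convex and nondecreasing on $[0,\infty)$. Hence
$\E\,e^{\theta(Z-M)^2/(2\sigma^2)}\le(1-\theta)^{-1}$. With
$u=\sqrt{2\log(2/\delta)}$ and $\theta=u/(1+u)$, Markov's inequality gives
\[
\PP\big(|Z-M|>\sigma(1+u)\big)\le(1+u)e^{-u/2}e^{-u^2/2}\le2e^{-u^2/2}=\delta.
\]
Since $(1+u)^2\le2+2u^2\le4\log(6/\delta)$, the quantity $\sigma(1+u)$ is at
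most the right-hand side of \eqref{eq:original}.

\end{document}
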